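# Error-Correcting Tournaments with Discounted Bribes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error-correcting tournaments of Beygelzimer, Langford, and Ravikumar have a constant regret ratio when missorting $m$ games in one round costs $m$ times as much as missorting one. We ask how far this price can be lowered. For every nondecreasing price $f(m)$ with $f(m)/m$ nonincreasing, we determine up to a constant factor the best regret ratio of a deterministic tournament on $n$ players, at every depth above $C(\log n)^{1+\epsilon}$. At polylogarithmic depth, a price of order $\log m$ permits a constant ratio and no price $o(\log m)$ does. At unrestricted depth, a constant ratio is possible exactly when $f(m)=\Omega(\alpha(m))$, where $\alpha$ is the inverse Ackermann function. At depth $O(\log n)$, where our bounds need not match, a price of order $(\log m)^{1+\epsilon}$ suffices.

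## 1 Introduction

A bettor who has bribed a referee for the day may get a second fixed game more cheaply than the first. A faulty piece of equipment can likewise spoil every close game in a round at once. We would like a tournament to return a nearly best player even when simultaneous errors are cheap.

Beygelzimer, Langford, and Ravikumar [5] charge an adversary the difference in skill for each game she missorts. They construct tournaments whose winner trails the best player by at most a constant times her average spending per round. Their charges add up, so a small bias shared by all games of a round is billed $n/2$ times. We show that a constant-factor guarantee survives an exponential reduction of this bill, and we find where further reductions make it impossible.

**Previous Approaches.** For additive charges, [5] gives a regret ratio of 5.5 at logarithmic depth (for $n\le 2^{62}$) and a ratio approaching 4 at large depth. Its lower bounds are 2 in general and $3-2/n$ for tournaments of fixed length. Earlier work bounds the total number of lies [10] or assumes independent errors [9]. Efremenko, Molter, and Zehavi [8] protect a strongest player in a redundant knockout tree, given a bound on the manipulations along each path.

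Ajtai, Feldman, Hassidim, and Nelson [2] let an adversary decide every close comparison, but no other. Trevisan [11] studies their model in rounds, with an element allowed many comparisons per round. Our adversary can combine widespread small errors with occasional large ones, and each player plays at most once per round.

We borrow several ideas. The randomized algorithm of [2] rests on a dichotomy: either the best player keeps advancing, or nearly best players are plentiful. Our league is a deterministic, error-correcting form of it. Our first lower bound assigns skills by distance from the winner, also as in [2]. Comparing along expanders and moving elements both ways through a hierarchy comes from the AKS sorting network [3]. The Ackermann recursions are in the spirit of Yao [12] and of Alon and Schieber [4]. We also use a theorem of Afek, Gafni, and Linial [1].

**The Problem.** There are $n\ge2$ players with hidden skills $s_u\in[0,1]$. In each round a deterministic algorithm chooses disjoint pairs of players, knowing all earlier outcomes. An adversary chooses the skills and the outcomes. If the algorithm finally names $w$, its *loss* is $\max_u s_u-s_w$. The *gap* of a game in which $u$ beats $v$ is $\max(s_v-s_u,0)$.

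A *price* is a nondecreasing function $f:[1,\infty)\to[1,\infty)$ with $f(1)=1$ and $f(m)/m$ nonincreasing. The *cost* of a round is

$$\max_E\; f(|E|)\cdot(\text{average gap of the games in }E),$$

where $E$ ranges over nonempty sets of games in the round. Thus $m$ missorts of gap $\delta$ cost $f(m)\delta$. Games of gap zero do not affect the cost, and an idle round costs nothing. The price $f(m)=m$ charges the sum of the gaps, as in [5]. The price $f(m)=1$ charges only the largest gap. The *rate* of a block of rounds is its average cost per round.

**Definition 1.** *The* regret ratio *of an algorithm under price $f$ is the least $\rho$ such that, against every adversary, the loss is at most $\rho$ times the rate of the whole tournament. We write $\rho_f(n,d)$ for the best ratio among algorithms using at most $d$ rounds.*

The algorithm may depend on $f$, but it is not told the rate.

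**Simple Strategies that Do Not Work.** A balanced knockout has ratio at most $\lceil\log n\rceil$ under every price. Repeating each of its games does not help even for additive charges [5].

*Convert to additive charges.* The gaps in a round of cost $c$ sum to at most $cn/f(n)$. Applying the guarantee of [5] in this way gives only the ratio $O(n/f(n))$.

*Finish with a weighted bracket.* The construction in [5] ends with a bracket on $k$ finalists, in which a match at height $i$ is decided by $2^{i-1}$ wins. Let $k$ be a power of 4. Put one finalist of skill 0 in each bottom subtree of $\sqrt k$ leaves, and give the others skill 1. In $\sqrt k-1$ rounds, each with $\sqrt k$ missorts, the adversary removes every good finalist. The bracket lasts at least $k-1$ rounds, so its rate is at most $f(\sqrt k)/\sqrt k$. Under any sublinear price, even an overwhelming majority of good finalists fails to protect this bracket.

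**Summary of Results.** Logarithms are to base 2. Let $F_1(x)=2x$, and let $F_{h+1}(x)$ be the result of applying $F_h$ to $x$ a total of $x$ times. For integers $x\ge2$ we have $F_{h+1}(x)\ge F_h(F_h(x))\ge 2F_h(x)$. Let $\alpha(m)$ be the least $h\ge1$ with $F_h(2)\ge m$. For $b\ge2$ define

$$M_f(n)=\max_{m\in\{1,\dots,n\}}\frac{\alpha(m)}{f(m)},\qquad \Gamma_f(n,b)=\sum_{j\ge0:\ b^j\le n}\frac1{f(b^j)}.$$

We prove that there are absolute constants $c,C>0$ such that, for every price and every integer $d\ge C\log n$,

$$c\,\bigl(M_f(n)+\Gamma_f(n,d)\bigr)\ \le\ \rho_f(n,d)\ \le\ C\,\bigl(M_f(n)+\Gamma_f(n,d/\log n)\bigr).$$

The two sides agree, up to a factor depending on $\epsilon>0$, once $d\ge C(\log n)^{1+\epsilon}$. In that range we obtain the following.

| Price $f(m)$ | Order of the optimal ratio |
|---|---|
| $\Omega(\log m)$ | $1$ |
| order $(\log m)^\theta$, for fixed $0<\theta<1$ | $1+(\log n)^{1-\theta}/\log d$ |
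| $1$ | $\alpha(n)+\log n/\log d$ |

Our constants are very large, and we do not improve the numerical ratios of [5] for $f(m)=m$. Sections 2 and 3 give the construction, Section 4 derives the thresholds, and Section 5 proves the lower bounds.

## 2 Team Elimination

A game between two individuals can be fixed at full efficiency under any price. We therefore compare large teams, which forces the adversary to missort many games at once.

We use two elementary facts. First, suppose a block of $\ell$ rounds has rate $r$, and a collection of games has at most $m$ games in each of these rounds. Since $m/f(m)$ is nondecreasing,

$$\text{the total gap of the collection is at most }\ \ell rm/f(m).\tag{1}$$

Second, if $t$ is a positive integer and $b^t\ge b'$, then $b^j\ge (b')^{\lfloor j/t\rfloor}$, so

$$\Gamma_f(n,b)\le t\,\Gamma_f(n,b').\tag{2}$$

In Sections 2 and 3, fix an integer $k\ge60$ and put $\lambda=2^{-k}$. All constants hidden in these two sections are absolute.

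A *team* is a nonempty set of players. Let $Q_\gamma(X)$ be the largest $x$ such that at least $\gamma|X|$ members of $X$ have skill at least $x$. The *value* of $X$ is $Q_\gamma(X)$ for $\gamma=2^{-11}$.

**Schedules.** A *schedule of degree $D$* on a team is a symmetric nonnegative integer matrix $H$ with row sums $D$, such that $W=H/D$ has norm at most $\lambda$ on vectors of sum zero.

There are constants $D_1$ and $\mu<1$ such that every number of vertices admits a $D_1$-regular multigraph, with loops allowed, whose nontrivial eigenvalues have absolute value at most $\mu D_1$ [7, Section 2]. Taking powers gives a degree $D_0=2^{O(k)}$ for which every team has a schedule. Scaling gives a schedule for every multiple of $D_0$.

Distinct players $u,v$ meet $H_{uv}$ times. Greedy coloring splits the edges and loops into $2D$ classes of disjoint edges, so a schedule fits in $2D$ rounds. The *defeat fraction* of $u$ is its number of lost games, plus $H_{uu}/2$, divided by $D$. The *leading* players are those with the smallest defeat fractions, with ties broken arbitrarily.

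If a subset $G$ has density $\gamma$ in the team, the norm bound applied to $1_G-\gamma\mathbf 1$ gives

$$\bigl|1_G^{\top}W1_G-\gamma|G|\bigr|\le\lambda|G|,\tag{3}$$

$$\#\{u:|(W1_G)(u)-\gamma|>\theta\}\le\lambda^2|G|/\theta^2.\tag{4}$$

Games and loops within $G$ contribute exactly $\frac12 1_G^{\top}W1_G$ to the sum of the defeat fractions of its members.

**Lemma 1.** (Selection) *Let $\beta\le1/4$ be a power of $1/2$. A team $X$ of size $m$ plays a schedule of degree $D$. Let $Y$ consist of its $m'$ leading players, where*

$$512\lambda^2m/\beta\le m'\le\beta m/8.$$

*Suppose all the games have total gap at most $gDm$, and those involving $Y$ have total gap at most $gDm'$. Then $Q_{3/4}(Y)\ge Q_\beta(X)-256g/\beta^4$.*

**Proof:** Put $\eta=\beta^2/16$ and $\delta=g/\eta$. At most $\eta Dm$ games have gap greater than $\delta$, and at most $\eta Dm'$ of them involve $Y$. The hypothesis on $m'$ also gives $\lambda\le\beta/64$.

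Let $G_i=\{u\in X:s_u\ge Q_\beta(X)-i\delta\}$. Some integer $0\le i<1/\eta$ has $|G_{i+1}\setminus G_i|\le\eta m$. Write $G=G_i$ and $G'=G_{i+1}$, and let $\gamma\ge\beta$ be the density of $G$.

Split the defeats of members of $G$ according to whether the opponent is in $G$, in $G'\setminus G$, or outside $G'$. Defeats of the last kind have gap greater than $\delta$. By (3), the defeat fractions in $G$ sum to at most

$$\tfrac12(\gamma+\lambda)|G|+\eta m+\eta m\le\tfrac{21}{32}\gamma|G|.$$

Hence at least $|G|/8\ge m'$ players have defeat fraction at most $3\gamma/4$. Every member of $Y$ therefore does.

Now consider $y\in Y\setminus G'$. By (4), at most $64\lambda^2m/\gamma\le m'/8$ such players have $(W1_G)(y)<7\gamma/8$. Each of the others wins at least $\gamma D/8$ games against $G$, all with gap greater than $\delta$. There are at most $8\eta m'/\gamma\le m'/8$ of these. So three quarters of $Y$ lie in $G'$, where all skills are at least $Q_\beta(X)-g/\eta^2$. ∎

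The next lemma is due to Afek, Gafni, and Linial [1]. We include a proof for completeness.

**Lemma 2.** (Two-Step King) *Let $\to_1$ and $\to_2$ be orientations of the same finite complete graph, each extended by $a\to a$ for all $a$. There is a vertex $a$ such that every vertex $c$ satisfies $a\to_1b\to_2c$ for some $b$.*

**Proof:** The minimax theorem, applied to the symmetric game defined by $\to_2$, gives a distribution $\pi$ with $\pi\{b:b\to_2c\}\ge1/2$ for every $c$. The $\pi$-average over $a$ of $\pi\{b:a\to_1b\}$ is $(1+\sum_b\pi_b^2)/2>1/2$. For some $a$, this set therefore meets every set of the first kind. ∎

We can now replace many teams by one, losing little of the best value.

**Lemma 3.** (Merging) *Let $j\ge28$ be an integer, and take $K\le\min(4j,k+1)$ disjoint teams with sizes in $[2^j,2^{j+k}]$. Let $\ell\ge\ell_0:=4(k+1)D_0$. Using $\ell$ rounds of games among their members, we can select a team of size $2^{j-14}$ whose value is at least the largest input value minus $O(r/f(2^{j/4}))$, where $r$ is the rate of these rounds.*

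We call this a *merge at level $j$*.

**Proof:** Put $m=2^{j-14}$. Since $j\ge28$, we have $2^{j/4}\ge4j$ and $m/K\ge2^{j/4}$. Put $g=r/f(m/K)$. Let $D$ be the largest multiple of $D_0$ with $4KD\le\ell$, so that $\ell<8KD$.

First, each team plays a schedule of degree $KD$ and keeps its $m$ leading players. Call the resulting teams $Y_a$, for $a\in\mathbb Z_K$. By (1), the games involving any set of $z\ge m$ players have total gap at most $8g\cdot KDz$. Lemma 1 with $\beta=2^{-11}$ shows that $\max_aQ_{1/2}(Y_a)$ is at least the largest input value minus $O(g)$.

Next we compare all pairs of teams, spreading each comparison evenly over time. Name the members of $Y_a$ as $(a,u)$ with $1\le u\le m$. Take a schedule $H$ of degree $D$ on $\{1,\dots,m\}$. In each of its $2D$ color classes, give the edges labels $z(e)\in\mathbb Z_K$, using each label at most $\lceil m/K\rceil$ times. Spend $K$ rounds on the class. In round $t\in\mathbb Z_K$, for each of its edges $e=uv$ and each $a$, pair

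$$(a,u)\quad\text{with}\quad(t+z(e)-a,\;v).$$

A player paired with itself sits out. These pairs are disjoint, and the process takes $2KD$ rounds.

For $a\ne b$, the games inside $Y_a\cup Y_b$ form the schedule $\left(\begin{smallmatrix}H&H\\H&H\end{smallmatrix}\right)$ of degree $2D$. In round $t$ they come only from edges with $t+z(e)\in\{2a,a+b,2b\}$, and each such edge gives at most two of them. Thus a round contains at most $12m/K$ of these games. By (1), their total gap is $O(gDm)$.

For each $\gamma\in\{1/2,1/64\}$, let $Y$ consist of the $\gamma m/8$ leading players of this schedule. Lemma 1 with $\beta=\gamma/2$ gives

$$Q_{3/4}(Y)\ge\max\{Q_\gamma(Y_a),Q_\gamma(Y_b)\}-O(g).$$

Orient the pair as $a\to_\gamma b$ if $Y_a$ contains at least half of $Y$, choosing one direction in a tie. Then $Y_a$ has at least $|Y|/4=\gamma m/32$ members of skill at least $Q_{3/4}(Y)$. So

$$a\to_\gamma b\quad\text{implies}\quad Q_{\gamma/32}(Y_a)\ge Q_\gamma(Y_b)-O(g).$$

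This also holds for $a=b$. By Lemma 2, choose $a$ such that every $c$ satisfies $a\to_{1/64}b\to_{1/2}c$ for some $b$. The value of $Y_a$ is then at least $Q_{1/2}(Y_c)-O(g)$ for every $c$. Output $Y_a$. ∎

## 3 Leagues and Playoffs

**Algorithm Description.** Let $L\ge2$ be the least integer with $2^{L+1}-4\ge n$, and add dummy players of skill 0 to reach that number. The algorithm settles their games itself, always preferring a real player, so these games have gap zero. If a dummy wins in the end, any real player is named instead. We have $2^L\le n+3$. In particular $L\le n$, and there are at most $3n$ players.

A *seeding* is a partition of the players into *divisions* $X_2,\dots,X_L$ with $|X_j|=2^j$. A ranking defines a seeding by filling $X_2,X_3,\dots$ in order. Division $j$ takes positions $2^j-3$ through $2^{j+1}-4$. So position $y$ has a division index between $\log y-1$ and $\log y+2$.

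A *league* of degree $D$ is a sequence of *seasons*, each of $2D$ rounds. In a season every division plays a schedule of degree $D$. Then the leading quarter of each $X_j$ with $j>2$ is promoted to $X_{j-1}$, and the trailing half of each $X_j$ with $j<L$ is relegated to $X_{j+1}$. The division sizes do not change.

A *playoff*, constructed in Lemma 5, takes a seeding and returns one player. Choose $P=2^{O(k)}\log n$ large enough for that lemma, and at least $10LD_0$. The tournament has four phases, each padded to exactly $10kP$ rounds.

1. Run a league of $5L$ seasons from any seeding. The *key* of a player is the least $j$ such that it spent at least a tenth of the seasons in divisions of index at most $j$. Rank the players by increasing key.
2. Starting from that ranking, run a league of $10k$ seasons. Record the seeding used in each season.
3. For each recorded seeding in turn, run a playoff of $P$ rounds. Its winner earns a *title*.
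4. Rank the players by decreasing number of titles. Run a playoff of $10kP$ rounds from this ranking and output its winner.

Each league uses the largest multiple of $D_0$ that fits as its degree, so it fills at least half of its phase. Idle rounds may be deleted afterwards, since this can only raise the rate.

**Analysis.** Put $R=M_f(n)+\Gamma_f(n,2^k)$.

**Theorem 1.** (Main Theorem) *For every price $f$ and every $k\ge60$, the tournament has depth $2^{O(k)}\log n$ and regret ratio $O(R)$. Consequently, there is an absolute constant $C$ such that, for all $d\ge C\log n$,*

$$\rho_f(n,d)\le C\bigl(M_f(n)+\Gamma_f(n,d/\log n)\bigr).$$

The proof needs two lemmas. The first says that good players keep rising until they reach a division with many nearly as good.

**Lemma 4.** (League) *Consider a league with $N$ seasons and rate $r$. Let $Z$ be a nonempty set of players of skill at least $x$. Let $\delta\ge400r/f(|Z|)$ and $G=\{u:s_u\ge x-\delta\}$. Call a division* rich *in a season if $G$ has density at least $1/40$ in it.*

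*Suppose that $16000\lambda^2|G|\le|Z|$, and that the average division index of $Z$ falls by at most $N/5$ from the start of the league to its end. Then there are at least $N|Z|/5$ pairs $(u,t)$ such that $u\in Z$ spends season $t$ in a rich division.*

**Proof:** Among the $N|Z|$ pairs $(u,t)$ with $u\in Z$, promotions exceed relegations by at most $N|Z|/5$. So at least $2N|Z|/5$ pairs are not promotions.

Call a pair *exceptional* if its division is not rich and one of the following holds:

- $(W1_G)(u)>1/20$ in that division;
- $u$ loses more than $D/20$ games that season to players outside $G$.

By (4), summed over the divisions, each season has at most $1600\lambda^2|G|\le|Z|/10$ pairs of the first kind. By (1), the games involving $Z$ have total gap at most $\delta DN|Z|/200$. At most $DN|Z|/200$ of them have gap greater than $\delta$, so at most $N|Z|/10$ pairs are of the second kind.

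It now suffices to show that a pair which is neither exceptional nor in a rich division is a promotion. Its division is not $X_2$, because $u\in G$ alone would make $X_2$ rich. The defeat fraction of $u$ is at most $1/10$. Let $U$ be the set of all players in the division with defeat fraction at most $1/10$, and let $\gamma$ be its density. By (3), $\frac12(\gamma-\lambda)|U|\le|U|/10$, so $\gamma\le1/4$. All of $U$ is therefore promoted. ∎

The second lemma extracts a good player from a good division, without knowing which division that is.

**Lemma 5.** (Playoff) *There is a $P_0=2^{O(k)}\log n$ with the following property. Given a seeding and any $P\ge P_0$, we can use $P$ rounds to select a player whose skill is at least the largest value of a division minus $O(Rr)$, where $r$ is the rate of these rounds.*

**Proof:** We first explain how to share time between merges. Suppose $N$ consecutive steps must fit in $P'\ge2N\ell_0$ rounds of rate $r'$. Suppose step $i$, when its rounds have rate $r_i$, lowers the largest team value by $O(w_ir_i)$. Call $w_i$ its *weight*, and put $w=\sum_i w_i$. Give step $i$

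$$\ell_i=\ell_0+\lfloor P'w_i/(2w)\rfloor\ \ge\ P'w_i/(2w)$$

rounds. The steps fit, and

$$\sum_iw_ir_i\le\frac{2w}{P'}\sum_i\ell_ir_i\le2wr'.$$

So the steps together lose $O(wr')$. A merge at level $j$ has weight $1/f(2^{j/4})$, and any larger weight may be used.

The playoff has four parts of $\lfloor P/4\rfloor$ rounds, each of rate $O(r)$. No sequence below has more than $L$ steps, so $P_0=2^{O(k)}\log n$ leaves enough time. We show that each part loses $O(Rr)$.

*Part 1: large divisions.* For $i=\lfloor L/k\rfloor,\dots,1$, merge at level $ik$ the divisions with indices in $[ik,(i+1)k)$, together with the previous output if there is one. That output has size $2^{(i+1)k-14}$, so Lemma 3 applies. By (2), the weights sum to at most $\Gamma_f(n,2^{k/4})\le4\Gamma_f(n,2^k)$. If $L\ge k$, this part ends with one team of size $2^{k-14}$, which we call the *survivor*.

*Part 2: segments.* For $i\ge0$ put $a_i=F_{2^i}(28)$ and $h_i=2^{i+1}$. The numbers $a_i$ are even, and

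$$a_0=56,\qquad a_i\ge28h_i,\qquad 2a_i\le a_{i+1}\le F_{h_i}(a_i).$$

Segment $i$ consists of the divisions of index less than $k$ whose indices lie in $[a_i,a_{i+1})$. If it is nonempty, then $a_i\le L\le n$. Also $\alpha(a_i)\ge2^i$, so

$$1/f(a_i)\le M_f(n)/2^i.\tag{5}$$

Fix a nonempty segment $i$. For $x\ge a_i$ and $1\le h\le h_i$, we claim that its divisions with indices in $[x,F_h(x))$, if there are any, can be merged into a team of size $2^{x-14h}$ in $h$ steps. Each step consists of parallel merges.

For $h=1$, merge the at most $x$ divisions at level $x$. To pass from $h$ to $h+1$, cut $[x,F_{h+1}(x))$ into $x$ intervals of the form $[y,F_h(y))$. Process those containing divisions in parallel, and merge their outputs at level $x-14h$. This level is at least $x/2\ge28$. There are at most $x<k$ inputs, each of size at least $2^{x-14h}$ and less than $2^k$. So Lemma 3 applies, proving the claim.

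Taking $x=a_i$ and $h=h_i$ reduces the segment to one team of size at least $2^{a_i/2}$. Every level $j$ used is at least $a_i/2$, so $2^{j/4}\ge4j\ge a_i$. We may thus give each step weight $1/f(a_i)$. By (5), the total weight is at most $2M_f(n)$.

Different segments have disjoint players. We process them simultaneously, each with its own division of the rounds into steps. Part 2 therefore loses $O(M_f(n)r)$.

*Part 3: joining the segments.* Go through the nonempty segments in decreasing order of $i$. Merge the team of segment $i$ with the survivor, if there is one, at level $a_i/2$. The output is the new survivor. The incoming survivor has size $2^{k-14}$ or $2^{a_{i+1}/2-14}$, and both lie between $2^{a_i/2}$ and $2^k$. So Lemma 3 applies. By (5), the weights sum to at most $2M_f(n)$.

*Part 4: the final.* What remains is the divisions of index below 56 and at most one team of size $2^{14}$. This is a bounded number of players, and the best of their skills is at least the largest remaining team value. Let every pair play the same number $\Omega(P)$ of games, one game per round. If $u$ wins at least half its games against $v$, then (1) gives $s_u\ge s_v-O(r)$. Orient each pair by majority, and output the vertex given by Lemma 2 for two copies of this orientation. This loses $O(r)$. ∎

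**Proof of Theorem 1:** Let $r$ be the rate of the whole tournament. Each phase has rate at most $4r$, and each league has rate at most $8r$.

*Choosing the good players.* Let $x_0$ be the largest skill, and define

$$S_i=\{u:s_u\ge x_i\},\qquad x_{i+1}=x_i-32000\,r/f(|S_i|).$$

Take the first $i$ with $|S_{i+1}|\le2^k|S_i|$. Put $S=S_i$, $G=S_{i+1}$, and $x^*=x_{i+1}$. For $t\le i$ we have $2^{kt}\le|S_t|\le3n$. Hence

$$x_0-x^*\le32000\,r\,(\Gamma_f(n,2^k)+1)=O(Rr).$$

We apply Lemma 4 to both leagues with $x=x_i$ and $\delta=x_i-x^*$. In both, richness refers to the same set $G$.

*Phase 1.* An index cannot fall by more than $L$, which is a fifth of the number of seasons. So Lemma 4 applies to $S$. Let $Z$ be the set of members of $S$ who spend at least a tenth of the seasons in rich divisions. The lemma gives $|S|/5\le|Z|+|S|/10$, so $|Z|\ge|S|/10$.

Let $j^*$ be the largest index of a division that is ever rich in this league. Then $2^{j^*}\le40|G|$, so the divisions of index at most $j^*$ hold fewer than $80|G|$ players at any time. The number of players with key at most $j^*$ is therefore at most $800|G|\le2^{k+13}|Z|$. These players come first in the ranking, and they include $Z$.

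*Phase 2.* Every member of $Z$ starts at an index of at most $\log|Z|+k+15$. In any seeding the members of $Z$ occupy distinct positions, so their average index is at least

$$\frac{\log(|Z|!)}{|Z|}-1\ge\log|Z|-3.$$

The average thus falls by at most $k+18\le2k$, a fifth of the number of seasons. Also $f(|Z|)\ge f(|S|)/10$ and $|G|\le10\cdot2^k|Z|$. So Lemma 4 applies to $Z$. At least $2k$ of the recorded seedings contain a rich division, and a rich division has value at least $x^*$.

*Phase 3.* At most $k$ of the $10k$ playoffs have rate greater than $40r$. By Lemma 5, at least a tenth of the titles go to players of skill at least $x'$, where $x'=x^*-O(Rr)$.

*Phase 4.* The title counts are nonincreasing along the ranking, so they are a nonnegative combination of indicator functions of prefixes. In some prefix, then, at least a tenth of the players have skill at least $x'$. Extending this prefix to the end of a division multiplies its length by at most 4. Hence such players have density at least $1/40$ in some division. By Lemma 5, the winner has skill at least $x'-O(Rr)=x_0-O(Rr)$.

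The depth is $40kP\le2^{C_1k}\log n$ for an absolute integer $C_1$. Given $d\ge2^{60C_1}\log n$, choose $k=\lfloor\log(d/\log n)/C_1\rfloor$. The depth is then at most $d$, and (2) gives $\Gamma_f(n,2^k)\le2C_1\Gamma_f(n,d/\log n)$. ∎

## 4 Application to Particular Prices

We now combine Theorem 1 with the lower bounds of Section 5. Constants in this section may depend on a fixed $\epsilon>0$ and, after Corollary 1, on a fixed price.

**Corollary 1.** (Optimal Ratio) *For every price $f$ and every integer $d\ge C(\log n)^{1+\epsilon}$,*

$$\rho_f(n,d)=\Theta\bigl(M_f(n)+\Gamma_f(n,d)\bigr).$$

**Proof:** Here $d/\log n\ge d^{\epsilon/(1+\epsilon)}$. Apply (2) to Theorem 1, and compare with Theorems 2 and 3. ∎

**Corollary 2.** (Thresholds) *Fix a price $f$.*

1. *If $\sum_{j\ge0}1/f(2^j)<\infty$, a constant ratio is achievable at depth $O(\log n)$.*
2. *If $f(m)=\Omega(\log m)$, a constant ratio is achievable at depth $O((\log n)^{1+\epsilon})$. If $f(m)=o(\log m)$, the optimal ratio tends to infinity at every polylogarithmic depth.*
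3. *With no restriction on depth, a ratio bounded independently of $n$ is achievable if and only if $f(m)=\Omega(\alpha(m))$. Depth $O(n^\epsilon)$ then suffices.*

**Proof:** For (1), $\Gamma_f(n,2)$ is bounded by the series. So is $j/f(2^j)$, by monotonicity. Hence $f(m)=\Omega(\log m)$ and $M_f(n)$ is bounded. Apply Theorem 1 and (2).

For the first claim in (2), $M_f(n)$ is again bounded. With $b\ge\max(2,(\log n)^\epsilon)$,

$$\Gamma_f(n,b)\le1+O\Bigl(\sum_{1\le j\le\log n}\frac1{j\log b}\Bigr)=O(1).$$

For the second claim, it suffices to take $d=\lceil(\log n)^a\rceil$ with $a\ge1$ fixed. There are numbers $\eta_n\to0$ such that $f(d^j)\le\eta_n\,j\log d$ for all $j\ge1$. Thus

$$\Gamma_f(n,d)\ge\frac{\ln(\log n/\log d)}{\eta_n\log d}=\Omega(1/\eta_n),$$

and Theorem 2 applies.

For (3), the condition says exactly that $M_f(n)$ is bounded. It is necessary by Theorem 3. It is sufficient by Theorem 1, because $\Gamma_f(n,b)\le1+2/\epsilon$ when $b\ge n^{\epsilon/2}$. ∎

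The other two rows of the table follow by evaluating Corollary 1. For a price of order $(\log m)^\theta$ with $0<\theta<1$, they show that a constant ratio requires depth $\exp(\Omega((\log n)^{1-\theta}))$, and that a depth of this form suffices.

The construction also handles adversaries for whom close games are disproportionately cheap. Let $p\ge1$ and $f(m)=m^{1/p}$. By Hölder's inequality, a round costs at most the $\ell_p$ norm of its gaps. Both $M_f(n)$ and $\Gamma_f(n,2)$ are $O(p)$. Theorem 1 and Jensen's inequality therefore give a tournament of depth $d=O(\log n)$ with

$$\text{loss}\ \le\ O(p)\cdot\Bigl(\frac1d\sum_{\text{games}}\text{gap}^{\,p}\Bigr)^{1/p}.$$

The constants here are absolute, and $p=1$ is the form of the guarantee in [5].

## 5 Lower Bound

Since the algorithm is deterministic, the adversary may fix the outcomes, see who wins, and then choose the skills. The first bound uses only the fact that each player has at most $d$ opponents.

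**Theorem 2.** (Depth Bound) *For every price $f$ and every integer $d\ge2$,*

$$\rho_f(n,d)\ge\Gamma_f(n,d^4)/3\ge\Gamma_f(n,d)/12.$$

**Proof:** Fix any outcomes and let $w$ be the winner. Direct each game from its winner to its loser, and let $\operatorname{dist}(u)$ be the directed distance from $w$, possibly infinite. At most $(d+1)^j\le d^{2j}$ players are within distance $j$.

Write $\Gamma=\Gamma_f(n,d^4)$, and let $J$ be the number of terms in this sum. Set

$$s_u=\frac1\Gamma\sum_{0\le j<\min(\operatorname{dist}(u),J)}\frac1{f(d^{4j})}.$$

At most $\sqrt n<n$ players are within distance $J-1$, so some player has skill 1. Since $s_w=0$, the loss is 1.

A game won by a player at distance $j<J$ has gap at most $1/(\Gamma f(d^{4j}))$. Every other game has gap zero. Any $i$ games of positive gap in one round have distinct winners, and one of these winners is at a distance $j$ with $d^{2j}\ge i$. So the $i$-th largest gap in a round is at most $1/(\Gamma f(i^2))$.

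We have $f(i^2)\ge i^2f(m)/m$ when $i^2\le m$, and $f(i^2)\ge f(m)$ otherwise. Hence, for every $m$,

$$\frac{f(m)}m\sum_{i=1}^m\frac1{\Gamma f(i^2)}\le\frac{\pi^2/6+1}\Gamma\le\frac3\Gamma.$$

Every round costs at most $3/\Gamma$, which proves the first inequality. The second follows from (2). ∎

The next bound holds however long the tournament runs. The obstacle is that the first few players in an order cannot play a substantial share of their games against every later group.

**Theorem 3.** (Bound for All Depths) *For every price $f$, every algorithm on $n$ players has regret ratio at least $M_f(n)/15$.*

**Proof:** Fix $m\le n$. Theorem 2 gives a ratio of at least $1/3$, which is enough if $\alpha(m)\le5$. Otherwise put $h=\lfloor\alpha(m)/2\rfloor-1$. Then $h\ge2$ and $h\ge\alpha(m)/4$. Moreover,

$$F_{2h}(h^2)\le F_{2h}(F_{2h}(2))=F_{2h+1}(2)<m.\tag{6}$$

Number the players $1,\dots,n$, and let the smaller number win every game. If the algorithm does not output player 1, give that player skill 1 and all others skill 0. The loss is then 1 at no cost, and the ratio is infinite. So assume it outputs player 1, after $t\ge1$ rounds. (With no rounds the ratio is also infinite.) Regard integers above $n$ as players with no games.

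*Claim.* For all integers $i\ge1$ and $x\ge h^2$, there are integers

$$x=x_0<x_1<\dots<x_i\le F_{2i}(x)$$

such that, for each $0\le j\le i-2$, at most $t/h^2$ games join $[1,x_j]$ to $(x_{j+1},x_i]$.

For $i=1$, take $x_1=x+1$. To pass from $i$ to $i+1$, put $y_0=x^2$ and $y_{a+1}=F_{2i}(y_a)$ for $0\le a<x^2$. Then

$$y_{x^2}=F_{2i+1}(x^2)\le F_{2i+1}(F_{2i+1}(x))\le F_{2i+2}(x).$$

The players in $[1,x]$ take part in at most $xt$ games. So one of the $x^2$ disjoint intervals $(y_a,y_{a+1}]$ has at most $t/x\le t/h^2$ games against them. Apply the inductive hypothesis starting at $y_a$. The resulting sequence ends by $y_{a+1}$, and placing $x$ in front of it proves the claim.

Use the claim with $i=h$ and $x=h^2$. By (6), $x_h<m$. For $1\le j\le h$, give skill $j/h$ to the players in $(x_{j-1},x_j]$. Give all other players skill 0. Player 1 has skill 0, so the loss is 1.

Only games within $[1,x_h]$ can have positive gap, so a round contains fewer than $m$ such games. Call a game *long* if its gap exceeds $1/h$. A long game joins $[1,x_j]$ to $(x_{j+1},x_h]$ for some $j\le h-2$. There are thus at most $t/h$ long games in all.

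Gaps are at most 1 and $f(z)\le z$, so a round costs at most $f(m)/h$ plus its number of long games. The rate is at most $(f(m)+1)/h\le2f(m)/h$. The ratio is therefore at least $h/(2f(m))\ge\alpha(m)/(8f(m))$. Maximizing over $m$ proves the theorem. ∎

## 6 Conclusion

A constant regret ratio does not require charging for each missort separately. For deterministic tournaments, the price of $m$ simultaneous missorts can be lowered to order $\log m$ at polylogarithmic depth, and to order $\alpha(m)$ at unrestricted depth. Neither can be replaced by a price of smaller order.

Our bounds need not match for depths between $\log n$ and $(\log n)^{1+o(1)}$. For example, at depth $C\log n$ and a price of order $\log m$, we know only that the optimal ratio lies between a constant and $O(\log\log n)$. We have also not studied whether the construction yields a useful learning reduction of the kind developed in [6].
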